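# Unbiased KV Cache Eviction Has a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Evicting entries from a KV cache biases attention. It has not been known how much of this bias can be removed for all future queries, or at what cost in variance. We answer this question for every compression ratio $r$. Specifically, we (1) give a decode time correction that is exactly unbiased for all keys, values and queries, (2) prove that for $r<1/2$ its worst-case variance $r/(1-2r)$ is the least at which any eviction scheme can have vanishing bias, (3) show that bias $\delta$ costs variance $\Theta(\log(1/\delta))$ at $r=1/2$, and $\delta^{-2(2r-1)/(1-r)}$ up to logarithmic factors for $r>1/2$, and (4) show that in a fixed head dimension $d$, vanishing bias for $r>1/2$ costs variance between $e^{\Omega(d)}$ and $e^{O(d\log d)}$. The lower bounds allow the policy to inspect the whole cache, store side information, and use an arbitrary correction.

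## 1 Introduction

Attention is an expectation, so KV cache eviction can be studied as an estimation problem. Geh et al. [1] developed this view. They observed that top-$k$ eviction has no variance but uncontrolled bias, and proposed to sample $m$ entries and correct by self-normalized importance sampling. Their experiments trade bias against variance with a temperature parameter, and suggest that bias is the more harmful of the two.

Their bias bound is $O(1/m)$, with a constant that depends on how well the proposal matches a query that has not yet arrived. The obstacle to a uniform bound is the softmax normalizer, which depends on keys that no longer exist. It is therefore natural to ask whether any correction works for all queries, and what the best possible trade-off is.

We determine this trade-off (Table 1). If less than half of the cache is evicted, bias can be removed entirely at bounded variance. If more than half is evicted, no policy or correction can do so with a variance bounded independently of the dimension.

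| Evicted fraction | Least variance at bias $\delta\to0$, over all dimensions | In dimension $d$, as $\delta\to0$ |
|---|---|---|
| $r<1/2$ | tends to $r/(1-2r)$ | at most $r/(1-2r)$ |
| $r=1/2$ | $\Theta(\log(1/\delta))$ | at most $e^{O(d\log d)}$ |
| $r>1/2$ | $\widetilde\Theta\big(\delta^{-2(2r-1)/(1-r)}\big)$ | between $e^{\Omega(d)}$ and $e^{O(d\log d)}$ |

*Table 1: **The cost of removing bias changes at one half.** Each value coordinate has range one, and the cache length tends to infinity.*

The correction is simple. Add Gumbel noise to the logits of the kept entries, sort them, and sum their values with alternating geometric weights. For $r=1/3$ the weights are $\frac32,-\frac34,\frac38,\dots$.

The threshold $1/2$ and the exponent in Table 1 are known for one Boolean statistic under independent erasures, from work on population recovery [2, 3]. We show that they govern softmax attention with arbitrary keys, even when the policy chooses what to erase. Our results are the following.

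1. **No policy beats random thinning in the worst case.** In particular, every nonnegative normalized reweighting has bias at least $r/(1+r)$ (Section 3).
2. **Eviction can be corrected exactly.** For $r<1/2$ and diffuse attention, the correction has the same leading variance as self-normalization (Section 4).
3. **We determine the bias-variance frontier** at every compression ratio (Section 5).
4. **The threshold persists in fixed dimension**, where it separates constant from exponential variance (Section 6).

## 2 Preliminaries

We write $r\in(0,1)$ for the evicted fraction, $p=1-r$ for the kept fraction, and $s=r/p$. Thus $s<1$ exactly when $r<1/2$. Logarithms are natural. Implicit constants may depend on $r$ and on the parameter $b$ below.

**Attention.** A cache consists of keys $\mathbf k_1,\dots,\mathbf k_n\in\mathbb R^d$ and values $\mathbf v_1,\dots,\mathbf v_n\in[-\frac12,\frac12]^d$. For a query $\mathbf q\in\mathbb R^d$, let
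$$w_i=e^{\mathbf q\cdot\mathbf k_i},\qquad a_i=\frac{w_i}{\sum_jw_j},\qquad \mathbf o=\sum_ia_i\mathbf v_i .$$
Keys and queries are unrestricted. As in [1], error is measured coordinate by coordinate, and we write $v_i,o,\hat o$ for one coordinate.

**Eviction.** Fix an integer $b\ge1$.

**Definition 1 (Scheme).** A scheme has a random seed $\omega$ and two measurable maps.

- The *policy* sees $\omega$ and the whole cache. It selects $S\subseteq[n]$ with $|S|\le pn$ and writes $bn$ bits of side information.
- The *correction* sees $\omega$, $S$, the kept entries, the side information and the query. It returns $\hat{\mathbf o}\in\mathbb R^d$.

The scheme has bias $\delta$ and variance $V$ if $|\mathbb E\hat o-o|\le\delta$ and $\operatorname{Var}\hat o\le V$ for every cache, query and coordinate. Mean squared error is defined in the same worst-case sense.

Side information can hold scores, sample counts or importance weights at finite precision. The budget must hold for every seed, since otherwise one could keep the entire cache with probability $p$.

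**The frontier.** Let $\mathcal V_{n,d}(r,\delta)$ be the infimum of the variances of schemes with bias $\delta$. Define
$$\mathcal V_d(r,\delta)=\limsup_{n\to\infty}\mathcal V_{n,d}(r,\delta),\qquad \mathcal V(r,\delta)=\sup_d\mathcal V_d(r,\delta).$$
A *family* of schemes contains one scheme for each $d$ and each sufficiently large $n$, where "sufficiently large" may depend on $d$.

> **Goal.** Determine $\mathcal V(r,\delta)$ as $\delta\to0$.

Related work is discussed in Appendix A. We begin with the tool behind the lower bounds.

## 3 No Policy Beats Random Thinning

The following problem involves neither attention nor a policy.

> **Problem 1 (Thinning).** Fix labels $y_1,\dots,y_K\in\{0,1\}$. For $N\in\mathbb Z_{\ge0}^K$, let $f(N)=y_j$ for the least $j$ with $N_j>0$, and let $f(0)=0$.
>
> **Input.** Independent counts $X_j\sim\mathrm{Bin}(N_j,p)$, with $N$ unknown.
>
> **Output.** An estimate $g(X)$ of $f(N)$.

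**Theorem 1.** *Suppose a family of schemes has bias $\delta$ and mean squared error $\mathcal E<\infty$. Then, for any $K$ and any labels, there is a function $g$ such that for all $N$,*
$$|\mathbb E_Ng(X)-f(N)|\le\delta,\qquad \mathbb E_N\big(g(X)-f(N)\big)^2\le\mathcal E.$$
*If all outputs of the schemes lie in $[-\frac12,\frac12]^d$, then $g$ can be taken to lie in $[0,1]$.*

*Proof sketch.* We hide many overlapping instances of Problem 1 in one cache, whose dimension does not grow with $n$. A query selects one instance. The kept set and the side information carry only $O(1)$ bits per entry, which is almost no information about a typical instance. For that instance, eviction is indistinguishable from thinning. Appendix B gives the full proof. ∎

**Corollary 2.** *Every family of schemes has $\mathcal E\ge r/(1+\sqrt r)^2$. If its outputs lie in $[-\frac12,\frac12]^d$, then also $\delta\ge r/(1+r)$.*

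*Proof.* Take $K=1$, $y_1=1$ and $N\in\{0,1\}$. Then $g(0)^2\le\mathcal E$ and $r(1-g(0))^2\le\mathcal E$, which gives the first claim. For the second, $g(0)\le\delta$ and $1-\delta\le rg(0)+pg(1)\le r\delta+p$. ∎

Top-$k$ eviction, self-normalized importance sampling and its tempered variants all return convex combinations of kept values. Under our budget, no score, proposal or temperature can make their worst-case bias vanish. A correction must be allowed to leave the range of the values.

## 4 Correcting Exactly

Keep entry $i$ independently with probability $p_i>0$, and let $\xi_i$ indicate that it is kept. Entries created after eviction have $p_i=1$. The sampler of [1] has this form, with $p_i=1-e^{-m\pi_i}$, if its number of draws is Poisson with mean $m$. Set
$$s_i=\frac{1-p_i}{p_i},\qquad \eta_i=1-\frac{\xi_i}{p_i},\qquad\text{so that}\qquad \mathbb E\eta_i=0,\quad \mathbb E\eta_i^2=s_i .$$

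We use the Gumbel-max, or exponential race, representation of softmax [4]. Give each entry an independent exponential clock of rate $w_i$, and let $\sigma(1),\dots,\sigma(n)$ be the order in which the clocks ring. Then $o=\mathbb E\,v_{\sigma(1)}$. The normalizer does not appear in the race, and the relative order of the kept entries can be generated from their keys alone.

**Definition 2 (Race estimator).** Let $\Pi_0=1$ and $\Pi_j=\eta_{\sigma(1)}\cdots\eta_{\sigma(j)}$. Define
$$Y=\sum_{j=1}^n v_{\sigma(j)}(\Pi_{j-1}-\Pi_j),\qquad \hat o=\mathbb E[Y\mid\xi].$$

An evicted entry has $\eta_i=1$. It contributes no term and changes no product, so $Y$ depends only on kept entries. Algorithm 1 computes it in time $O(|S|(d+\log|S|))$.

> **Algorithm 1: RaceAttention**
>
> **Input.** Kept entries $(\mathbf k_i,\mathbf v_i,p_i)_{i\in S}$ and a query $\mathbf q$.
>
> 1. Draw independent standard Gumbel variables $G_i$ for $i\in S$.
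> 2. Set $\mathbf Y\leftarrow\mathbf 0$ and $\Pi\leftarrow1$.
> 3. For $i\in S$ in decreasing order of $\mathbf q\cdot\mathbf k_i+G_i$, set $\mathbf Y\leftarrow\mathbf Y+\Pi\,\mathbf v_i/p_i$ and then $\Pi\leftarrow-s_i\Pi$.
> 4. **Return** $\mathbf Y$.

The estimator $\hat o$ is the average over races. Conditioning on the ringing time of entry $i$ gives the explicit form
$$\hat o=\sum_{i\in S}\frac{w_iv_i}{p_i}\int_0^\infty e^{-tw_i}\prod_{j\in S\setminus\{i\}}\Big(1-\frac{1-e^{-tw_j}}{p_j}\Big)\,dt .$$
Its analysis rests on summation by parts. With $v_{\sigma(n+1)}:=0$,
$$Y=v_{\sigma(1)}+\sum_{j=1}^n\big(v_{\sigma(j+1)}-v_{\sigma(j)}\big)\Pi_j. \tag{1}$$
Given the race, each $\Pi_j$ with $j\ge1$ has mean zero.

**Theorem 3.** *For every cache, query and choice of $p_i>0$, we have $\mathbb EY=\mathbb E\hat o=o$. If $p_i\ge1-r$ for all $i$ and $r<1/2$, then*
$$\operatorname{Var}\hat o\le\frac r{1-2r},\qquad \operatorname{Var}Y\le\frac14+\frac r{1-2r}.$$
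*In that case, with $V_{\rm lin}=\sum_is_ia_i^2(v_i-o)^2$ and $\chi=\sum_{i:p_i<1}a_i^2$, we also have*
$$V_{\rm lin}\le\operatorname{Var}\hat o\le V_{\rm lin}+O(\chi^{3/2}).$$

The proof is in Appendix C. The quantity $V_{\rm lin}=O(\chi)$ is the linearized variance of the self-normalized estimator under the same sampling [5]. Exact correction is thus free to first order when attention on the evictable entries is diffuse. By Corollary 2, as $r\to0$ its worst-case mean squared error is also within a factor $1+O(\sqrt r)$ of that of any family of schemes, biased or not.

## 5 The Bias-Variance Frontier

With uniform probabilities, the race estimator gives the $(j+1)$-st kept entry the weight $(-s)^j/p$. These weights stop decaying at $r=1/2$. Our main result shows that the same transition affects every scheme.

**Theorem 4.** *Fix $r$ and $b$, and let $\delta\to0$.*

**(a)** *If $r<1/2$, then $\mathcal V(r,\delta)\le r/(1-2r)$ for all $\delta>0$, and $\mathcal V(r,\delta)\to r/(1-2r)$.*

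**(b)** *If $r=1/2$, then $\mathcal V(r,\delta)=\Theta(\log(1/\delta))$.*

**(c)** *If $r>1/2$ and $\gamma=(2r-1)/(1-r)$, then for some constants $c_1,c_2>0$,*
$$c_1\,\delta^{-2\gamma}\big(\log\tfrac1\delta\big)^{-2-\gamma}\le\mathcal V(r,\delta)\le c_2\,\delta^{-2\gamma}\big(\log\tfrac1\delta\big)^{1+\gamma}.$$

*All upper bounds are attained by uniform random eviction with no side information.*

*Proof sketch.* For $r\ge1/2$ we damp the alternating weights. Their generating function is $1/(p+rz)$, and we cancel its pole with a factor chosen to cause little bias. For the lower bounds we apply Theorem 1. Alternating labels give (a) and (b), and a single label gives (c). See Appendix D. ∎

For example, at $r=0.9$ the variance grows like $\delta^{-16}$, up to logarithms.

## 6 Fixed Head Dimension

Theorem 4 takes the worst dimension for each $\delta$. In a model, $d$ is fixed while the context grows. The geometry of the keys can then be exploited, but at an exponential price.

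**Theorem 5.** *There is an absolute constant $C$ such that $\mathcal V_d(r,\delta)\le(2d/p)^{Cd}$ for all $r,d$ and $\delta>0$. If $r>1/2$, there is $c_3=c_3(r,b)>0$ such that, for all large $d$,*
$$\lim_{\delta\to0}\mathcal V_d(r,\delta)\ge e^{c_3d}.$$

*Proof sketch.* For the upper bound, we build boundedly many small sets such that the top entries of every query lie in one of them. The policy keeps one set at random and samples the rest of the cache. For the lower bound, we place $\Omega(d)$ blocks in orthogonal subspaces and show that each multiplies the variance by a constant greater than one. See Appendix E. ∎

## 7 Conclusion

Attention over an evicted cache can be estimated without bias for every query. Below one half, a signed sum along a Gumbel race does so with the optimal worst-case variance. Above one half, every scheme pays polynomially in the inverse bias, or exponentially in the dimension for vanishing bias. Small bias at high compression and moderate variance must therefore come from assumptions on the cache or on future queries.

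## A Related Work

**Eviction and attention.** Geh et al. [1] and Xie and Alanwar [5] correct randomized eviction by self-normalization, which leaves a bias. Sampling methods for sparse attention, including methods based on perturbed scores, retain access to all keys [6, 7]. Coreset and streaming bounds control approximation error under norm constraints [8, 9], and Haverbeck et al. [10] study minimax risk. To our knowledge, none of these works gives an exactly unbiased correction after eviction, or the optimal trade-off between bias and variance. General methods for debiasing importance sampling assume bounds or moment conditions on the weights [11, 12]. The exact method in [12] also draws a random number of fresh samples, which is impossible after eviction.

**Ideas we borrow.** Alternating weights go back to the estimation of unseen species [13, 14], and their Poisson truncation is due to [15]. Cohen and Kaplan [16] study unbiased estimation of maxima from samples, including obstructions to nonnegativity.

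The closest mathematical precedent is lossy population recovery [17, 2, 3]. There one estimates the probability of the zero string from independently erased samples. The problem has a transition at erasure rate $1/2$, above which its sample complexity is $\widetilde\Theta(\delta^{-2-2\gamma})$. We take the complex-analytic method from these works, and our lower bound for a single label adapts the dual argument of [2]. The generating function for ranks in a random subsequence is familiar from trace reconstruction [18]. Theorem 1 is in the spirit of presampling [19], and Appendix E.2 adapts the halfspace containers of [20].

What is new here is the exact correction for softmax, its sharp variance, the matching bounds against policies that inspect the cache, and the dependence on dimension.

## B Reduction to Thinning

We prove Theorem 1. Add $1/2$ to all values and outputs, so that values lie in $[0,1]$. Put $\beta=(b+1)\log2$.

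**The caches.** Fix an integer $L>K$, and let $M=L^2$ and $d=2L+M$. Choose a multiple $n\ge2L$ of $L$ for which the family contains a scheme.

Split $[n]$ into $L$ equal blocks. Assign each block its own pair among the first $2L$ coordinates, and give its entries distinct unit vectors $\mathbf u_i$ in that plane. Draw $x\in\{0,\dots,K\}^{n\times M}$ with independent entries of law $\mu$, where $\mu(j)=1/L$ for $1\le j\le K$. Set $\varrho(0)=0$, $\varrho(j)=K+1-j$ for $j\ge1$, and $y_0=0$. Define
$$\mathbf k_i=\mathbf u_i+\sum_{c=1}^M\varrho(x_{ic})\,\mathbf e_{2L+c},\qquad \mathbf v_i=\sum_{c=1}^My_{x_{ic}}\mathbf e_c .$$

**The queries.** Let $T$ contain one uniformly random entry from each block, and let $c$ be uniform in $[M]$. All these choices are independent of each other and of $(x,\omega)$. Use the query
$$\mathbf q=\Lambda^2\sum_{i\in T}\mathbf u_i+\Lambda\,\mathbf e_{2L+c}.$$
An entry $i\in T$ has logit $\Lambda^2+\Lambda\varrho(x_{ic})$. Every other entry has logit at most $(1-\varepsilon)\Lambda^2+\Lambda K$, where $\varepsilon>0$ depends only on the vectors $\mathbf u_i$.

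Let $N_j=|\{i\in T:x_{ic}=j\}|$. For large $\Lambda$, coordinate $c$ of the attention is within $1/L$ of $f(N)$, for all $x,T,c$. Let $\hat o$ be coordinate $c$ of the scheme's output. Since $N$ is a function of $(x,T,c)$, for every possible value $\nu$ of $N$,
$$\big|\mathbb E[\hat o\mid N=\nu]-f(\nu)\big|\le\delta+\tfrac1L,\qquad \mathbb E\big[(\hat o-f(\nu))^2\mid N=\nu\big]\le\big(\sqrt{\mathcal E}+\tfrac1L\big)^2. \tag{2}$$

**What the correction knows.** Let $m$ consist of the kept set and the side information. It takes at most $e^{\beta n}$ values. Enlarge the kept set by a fixed rule to a set $S$ of size $\lfloor pn\rfloor$. Let $W=(\omega,m,x_S)$, where $x_S$ denotes the rows in $S$. Then $\hat o$ is a function of $(W,T,c)$.

Write $D(P)$ for the KL divergence of a law $P$ from the corresponding power of $\mu$. The chain rule gives
$$\mathbb E\,D(P_{x_S\mid\omega,m})+\mathbb E\,D(P_{x_{S^c}\mid W})=I(x;\omega,m)\le\beta n. \tag{3}$$

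We use Shearer's inequality in the following form. If a random set $U$ contains each coordinate with probability at most $\theta$, then $\mathbb E_UD(P_U)\le\theta D(P)$. Indeed, the chain rule writes $D(P)$ as a sum of nonnegative terms, one per coordinate. By convexity, $D(P_U)$ is at most the sum of the terms indexed by $U$.

The set $T\times\{c\}$ contains each coordinate with probability $L/(nM)$. By (3) and Pinsker's inequality, each of the two conditional laws
$$P_{x_{T\cap S,\,c}\,\mid\,\omega,m,T,c}\qquad\text{and}\qquad P_{x_{T\setminus S,\,c}\,\mid\,W,T,c} \tag{4}$$
has expected total variation distance at most $\sqrt{\beta L/(2M)}$ from the corresponding power of $\mu$. This tends to zero as $L\to\infty$.

**The limit.** Write $N=X+X'$, where $X$ counts the symbols in $T\cap S$ and $X'$ counts those in $T\setminus S$. Given $(\omega,m)$, the size $|T\cap S|$ is a sum of $L$ independent Bernoulli variables, with total mean in $[pL-1,pL]$. Hence $|T\cap S|/L\to p$ in probability.

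If $L'/L\to t$, the counts of the symbols $1,\dots,K$ in $L'$ independent draws from $\mu$ converge in total variation to $\mathrm{Poi}(t)^{\otimes K}$. Applying this to (4) has two consequences:

- The law of $X$ converges to $\mathrm{Poi}(p)^{\otimes K}$.
- The conditional law of $X'$ given $(W,T,c)$ converges to $\mathrm{Poi}(r)^{\otimes K}$ in expected total variation.

The pair $(X,\hat o)$ is a function of $(W,T,c)$, and $\mathbb E\hat o^2$ is bounded by (2). Along a subsequence, $(X,\hat o,X')$ therefore converges in law to a triple $(X,Z,X')$. In this limit $X\sim\mathrm{Poi}(p)^{\otimes K}$, and $X'\sim\mathrm{Poi}(r)^{\otimes K}$ is independent of $(X,Z)$.

Each event $\{X+X'=\nu\}$ has positive limiting probability, so the conditional laws of $\hat o$ converge as well. Uniform integrability and Fatou's lemma carry (2) over to $Z$, with bounds $\delta$ and $\mathcal E$.

Set $g(X)=\mathbb E[Z\mid X]$. By independence, $g(X)=\mathbb E[Z\mid X,X']$, so Jensen's inequality gives the same bounds for $g$. Given $X+X'=N$, the $X_j$ are independent with laws $\mathrm{Bin}(N_j,p)$. Finally, if $\hat o\in[0,1]$ always, then $g\in[0,1]$. ∎

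## C The Race Estimator

We prove Theorem 3. Taking expectations in (1) gives $\mathbb E[Y\mid\sigma]=v_{\sigma(1)}$, and hence $\mathbb EY=\mathbb E\hat o=o$.

Now assume $s_i\le s<1$ for all $i$. Given $\sigma$, the $\Pi_j$ are orthogonal, so
$$\operatorname{Var}(Y\mid\sigma)=\sum_{j=1}^n\big(v_{\sigma(j+1)}-v_{\sigma(j)}\big)^2s_{\sigma(1)}\cdots s_{\sigma(j)}\le\frac s{1-s}=\frac r{1-2r}. \tag{5}$$
Since $\operatorname{Var}v_{\sigma(1)}\le1/4$, this proves the bound for $Y$.

For a nonempty $A\subseteq[n]$, let $P_A$ be the probability that the first $|A|$ arrivals form the set $A$. Averaging (1) over the race gives
$$\hat o=o+\sum_{A\ne\emptyset}D_A\prod_{i\in A}\eta_i,$$
where $D_A$ is the expectation of $v_{\sigma(|A|+1)}-v_{\sigma(|A|)}$ restricted to that event. In particular, $|D_A|\le P_A$. Orthogonality and $\sum_{|A|=k}P_A=1$ yield
$$\operatorname{Var}\hat o=\sum_{A\neq\emptyset}D_A^2\prod_{i\in A}s_i\le\sum_{k\ge1}s^k=\frac r{1-2r}.$$

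For the last claim, only sets of entries with $p_i<1$ contribute to this sum. We restrict to such sets.

**Singletons.** By memorylessness, $D_{\{i\}}=a_i(o_{-i}-v_i)$, where $o_{-i}$ is attention without entry $i$ (zero if $n=1$). Also $o-v_i=(1-a_i)(o_{-i}-v_i)$. Therefore
$$0\le D_{\{i\}}^2-a_i^2(v_i-o)^2=D_{\{i\}}^2(2a_i-a_i^2)\le2a_i^3 .$$
The singletons contribute between $V_{\rm lin}$ and $V_{\rm lin}+2\chi^{3/2}$.

**Sets of size $k\ge2$.** If $k\sqrt\chi\le1/2$, every such set has attention mass at most $1/2$. Summing over its orders gives $P_A\le k!\,2^k\prod_{i\in A}a_i$, and so
$$\sum_{|A|=k}P_A^2\le k!\,(4\chi)^k\le(4k\chi)^k\le16k^2\chi^2 .$$
The last step uses $4k\chi\le1$. If instead $k\sqrt\chi>1/2$, the same sum is at most $1\le16k^4\chi^2$. All larger sets together thus contribute at most $16\chi^2\sum_kk^4s^k$, which is $O(\chi^{3/2})$ because $\chi\le1$. ∎

## D The Frontier

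We prove Theorem 4. For a power series $G=\sum_jG_jz^j$, write $\|G\|_1=\sum_j|G_j|$. Suppose $G$ is analytic and $|G|\le B$ on $|z|<1/\kappa$, with $0<\kappa<1$. Parseval's identity and Cauchy–Schwarz give
$$\|G\|_1\le\frac B{\sqrt{1-\kappa}},\qquad \sum_j\sqrt{j+1}\,|G_j|\le\frac B{1-\kappa}. \tag{6}$$
We also use that $\operatorname{Re}\frac1{1-\zeta}\ge\frac12$ for $|\zeta|<1$.

### D.1 Upper bounds

Keep each entry independently with probability $p$. Let $v_{(1)},v_{(2)},\dots$ be the kept values in race order, followed by zeros. For $\Phi(z)=\sum_j\phi_jz^j$ with $\|\Phi\|_1<\infty$, define
$$Y_\Phi=\sum_{j\ge0}\phi_jv_{(j+1)},\qquad \hat o_\Phi=\mathbb E[Y_\Phi\mid S].$$

**Enforcing the budget.** If the sample is too large, discard a uniformly random subset to leave $\lfloor pn\rfloor$ entries. The expected discarded fraction of the sample is $O(n^{-1/2})$. The first $J$ sampled entries in the race therefore all survive, except with probability $O(J/\sqrt n)$.

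When they survive, $Y_\Phi$ changes by at most $\sum_{j\ge J}|\phi_j|$. It never changes by more than $\|\Phi\|_1$. Letting $n\to\infty$ and then $J\to\infty$, the change in $Y_\Phi$ tends to zero in $L^2$, uniformly over dimensions, caches and queries. By Jensen's inequality the same holds for $\hat o_\Phi$.

It is thus enough to obtain bias $\delta/2$ and the stated variance under independent sampling. For $r<1/2$, Theorem 3 does so with $\phi_j=(-s)^j/p$.

**The bias for $r\ge1/2$.** Given the race, $Y_\Phi$ has mean $\sum_{i<n}\alpha_iv_{\sigma(i+1)}$, where
$$\alpha_i=p\sum_j\binom ijp^jr^{i-j}\phi_j,\qquad \sum_{i\ge0}\alpha_ix^i=\frac p{1-rx}\,\Phi\Big(\frac{px}{1-rx}\Big).$$
For $\lambda>0$ and $0\le\rho<1$, choose
$$\Phi(z)=\frac{1-F(z)}{p+rz},\qquad F(z)=\exp\Big(-\lambda\,\frac{p+rz}{1-\rho z}\Big).$$
The singularity at $-p/r$ is removable, so $\Phi$ is analytic on $|z|<1/\rho$, and entire if $\rho=0$. Substitution gives
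$$\sum_i\alpha_ix^i=1-\exp\Big(-\frac{\lambda p}{1-\kappa x}\Big),\qquad \kappa=r+\rho p .$$
The exponential has modulus at most $e^{-\lambda p/2}$ on $|x|<1/\kappa$. Since $|v_i|\le1/2$ and $o=\mathbb Ev_{\sigma(1)}$, inequality (6) yields
$$|\mathbb E\hat o_\Phi-o|\le\frac{e^{-\lambda p/2}}{2\sqrt{p(1-\rho)}}. \tag{7}$$

**The variance for $r=1/2$.** Take $\rho=0$ and $\lambda=4\log(2/\delta)$, so that (7) is at most $\delta/2$. For $J\sim\mathrm{Poi}(\lambda/2)$ we have $F(z)=\mathbb E(-z)^J$, and so $\Phi(z)=\mathbb E\sum_{j<J}2(-z)^j$. Thus $Y_\Phi$ is the average over $J$ of Algorithm 1 stopped after $J$ kept entries.

Fix the race and $J$. Let $\tau$ be the position of the $J$-th kept entry, with $\tau=0$ if $J=0$ and $\tau=n$ if fewer than $J$ entries are kept. This is a stopping time with $\mathbb E\tau\le2J$. The stopped sum equals
$$v_{\sigma(1)}-v_{\sigma(\tau+1)}\Pi_\tau+\sum_{j=1}^\tau\big(v_{\sigma(j+1)}-v_{\sigma(j)}\big)\Pi_j .$$
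Here $|\Pi_j|=1$. The first two terms have total modulus at most one. The last sum is a stopped martingale with increments bounded by one, so its second moment is at most $2J$. Averaging over the race and $J$ gives
$$\operatorname{Var}\hat o_\Phi\le\mathbb EY_\Phi^2\le(1+\sqrt\lambda)^2=O(\log(1/\delta)).$$

**The variance for $r>1/2$.** Take $\rho=\lambda/(\lambda+1)$. On $|z|<1/\rho$,
$$\operatorname{Re}\frac{p+rz}{1-\rho z}=-\frac r\rho+\Big(p+\frac r\rho\Big)\operatorname{Re}\frac1{1-\rho z}\ge\frac{p-r}2-\frac r{2\lambda}.$$
Hence $|F|\le e^{1/2}e^{\lambda(r-p)/2}$ there. Since $|p+rz|\ge r-p$ for $|z|\ge1$, the maximum principle gives $|\Phi|=O(e^{\lambda(r-p)/2})$ on the whole disc. By (6),
$$\operatorname{Var}\hat o_\Phi\le\|\Phi\|_1^2=O\big((\lambda+1)e^{\lambda(r-p)}\big).$$
Choose $\lambda$ so that $e^{\lambda p/2}$ is a sufficiently large constant times $\delta^{-1}\sqrt{\log(1/\delta)}$. Then (7) is at most $\delta/2$. As $\gamma=(r-p)/p$, the variance is $O\big(\delta^{-2\gamma}(\log\frac1\delta)^{1+\gamma}\big)$.

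### D.2 Lower bounds

Let $V>\mathcal V(r,\delta)$. Then Theorem 1 applies with $\mathcal E=V+\delta^2$.

**The case $r\le1/2$.** Choose alternating labels with $y_K=1$, and put $y_{K+1}=0$. Restrict $N$ to $\{0,1\}^K$. The map sending $g$ to the function $N\mapsto\mathbb E_Ng(X)$ is the $K$-th tensor power of
$$\begin{pmatrix}1&0\\ r&p\end{pmatrix},\qquad\text{whose inverse is}\qquad\begin{pmatrix}1&0\\-s&1/p\end{pmatrix}.$$
The inverse has $\ell_\infty$ operator norm $(1+r)/p\le3$. The function
$$g_0(X)=\sum_{j=1}^Ky_j\frac{X_j}p\prod_{l<j}\Big(1-\frac{X_l}p\Big)$$
is exactly unbiased for $f$ on $\{0,1\}^K$. Therefore $|g-g_0|\le3^K\delta$ on this set.

At $N=(1,\dots,1)$, the identity in (5) gives $\operatorname{Var}g_0=\sum_{j=1}^Ks^j$, because $|y_{j+1}-y_j|=1$ for every $j\le K$. It follows that
$$\sqrt{V+\delta^2}\ge\Big(\sum_{j=1}^Ks^j\Big)^{1/2}-3^K\delta .$$
For $r<1/2$, let $\delta\to0$ and then $K\to\infty$ to obtain the limit $s/(1-s)=r/(1-2r)$. For $r=1/2$, take $K=\lfloor\log_3(1/\delta)\rfloor$ to obtain $V=\Omega(\log(1/\delta))$.

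**The case $r>1/2$.** Take $K=1$ and $y_1=1$. Put $\bar g=1-g$ and $R=1+\sqrt{V+\delta^2}$. For all $N$,
$$\big|\mathbb E_N\bar g(X)-\mathbf 1_{N=0}\big|\le\delta,\qquad \mathbb E_N\bar g(X)^2\le R^2 .$$
Every $j\ge0$ equals $\lfloor(N+1)p\rfloor$ for some $N$. It is then a mode of $\mathrm{Bin}(N,p)$, and has probability at least $1/(N+1)\ge p/(j+1)$. Hence $|\bar g(j)|\le R\sqrt{(j+1)/p}$.

For $\lambda\ge2$ and $\rho=1-1/\lambda$, define
$$H(x)=\exp\Big(-\frac\lambda{1-\rho x}\Big),\qquad G(z)=H(r+pz).$$
Their coefficients satisfy $G_j=\sum_NH_N\Pr_N(X=j)$. Thus $\sum_NH_N\mathbb E_N\bar g=\sum_jG_j\bar g(j)$, where the interchange is justified by $\sum_N|H_N|\,\mathbb E_N|\bar g|\le R\|H\|_1$. Consequently
$$e^{-\lambda}=H_0\le\delta\|H\|_1+\frac R{\sqrt p}\sum_j\sqrt{j+1}\,|G_j|. \tag{8}$$

By (6), $\|H\|_1\le\sqrt\lambda\,e^{-\lambda/2}$. Next,
$$G(z)=\exp\Big(-\frac{\lambda}{(1-\rho r)(1-\kappa z)}\Big),\qquad \kappa=\frac{\rho p}{1-\rho r},\qquad 1-\kappa\ge\frac1\lambda .$$
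Since $1-\rho r=p+r/\lambda$, we have $|G|\le e^{r/(2p^2)}e^{-\lambda/(2p)}$ on $|z|<1/\kappa$. By (6) again, the last sum in (8) is $O(\lambda e^{-\lambda/(2p)})$.

Choose $\lambda$ with $\delta\sqrt\lambda\,e^{\lambda/2}=1/2$, so that $\lambda=\Theta(\log(1/\delta))$. The first term on the right of (8) is then at most $e^{-\lambda}/2$. Using $1/p-2=\gamma$, we obtain
$$R=\Omega\big(\lambda^{-1}e^{\lambda\gamma/2}\big)=\Omega\big(\delta^{-\gamma}\lambda^{-1-\gamma/2}\big).$$
Squaring gives the lower bound in (c). ∎

## E Fixed Dimension

We prove Theorem 5.

### E.1 Lower bound

Shift the values to $[0,1]$ again, and recall that $\beta=(b+1)\log2$.

**Constants.** Since $s>1$, the number $\theta=(s-1)/(2s)$ lies in $(0,1)$. For $x\sim\mathrm{Bernoulli}(\theta)$, define
$$\alpha(x)=1+\frac{\theta-x}{p(1-\theta)},\qquad A=\alpha(0),\qquad R=\max|\alpha| .$$
Direct calculation gives
$$\mathbb E\alpha=1,\qquad 1+p\operatorname{Var}\alpha=A,\qquad \mathbb E[\alpha(x)(1-x)]=(1-\theta)A,$$
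and $(1-\theta)^2A=(s+1)^2/(4s)>1$. Fix $\varepsilon>0$ such that
$$\Gamma:=\frac{(1-\theta)^2A^2}{A+2\varepsilon}>1 .$$
Fix an integer $M>4R^4\beta/\varepsilon^2$. These constants depend only on $r$ and $b$. Let $L=\lfloor(d-1)/(M+2)\rfloor$.

**Caches and queries.** Take $n=n_0+1$, with $n_0$ a large multiple of $L$. Split the first $n_0$ entries into $L$ equal blocks, and give each block its own $M+2$ coordinates among the first $d-1$. In those coordinates, the key of entry $i$ consists of a planar unit vector $\mathbf u_i$, distinct within the block, and $M$ independent $\mathrm{Bernoulli}(\theta)$ bits $x_{ic}$. These entries have value $0$. The last entry has key $\mathbf e_d$ and value $1$ in every coordinate.

Independently in each block $\ell$, choose a uniform entry $i_\ell$ and a uniform column $c_\ell$. Let $\mathbf e_{\ell,c}$ be the basis vector for column $c$ of block $\ell$. Use the query
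$$\mathbf q=\sum_\ell\big(\Lambda^2\mathbf u_{i_\ell}+\Lambda\mathbf e_{\ell,c_\ell}\big)+\big(\Lambda^2+\Lambda/2\big)\mathbf e_d .$$
For large $\Lambda$, the attention is within $\delta$ of $\prod_\ell(1-x_{i_\ell c_\ell})$.

Consider a scheme with bias $\delta$ and variance $V$, and let $\psi=\prod_\ell\alpha(x_{i_\ell c_\ell})$. Then
$$\mathbb E[\psi\hat o]\ge\big((1-\theta)A\big)^L-2\delta R^L,\qquad \mathbb E\hat o^2\le V+(1+\delta)^2. \tag{9}$$

**Two conditional copies.** Let $m$ be the kept set together with the side information, and let $W=(\omega,m,x_S)$. The output is a function of $(W,\mathbf q)$. Draw $x'$ from the law of $x$ given $W$, conditionally independently of $x$ and independently of $\mathbf q$. Let $U_\ell$ be the average of $\alpha(x_{ic})\alpha(x'_{ic})$ over all rows $i$ of block $\ell$ and all columns $c$. Cauchy–Schwarz gives
$$\mathbb E[\psi\hat o]^2\le\mathbb E\hat o^2\cdot\mathbb E\big(\mathbb E[\psi\mid W,\mathbf q]^2\big)=\mathbb E\hat o^2\cdot\mathbb E\prod_\ell U_\ell. \tag{10}$$
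We show that the event $\mathcal B=\{\frac1L\sum_\ell|U_\ell|>A+2\varepsilon\}$ has vanishing probability.

For a fixed $S$ with $|S|\le pn$, define a reference law $Q_S$ for $(x,x')$. Under it, $x$ has its prior law, $x'=x$ on the rows in $S$, and the other rows of $x'$ are drawn afresh. The $n_0M$ products are then independent and lie in $[-R^2,R^2]$. Their means are $1+\operatorname{Var}\alpha$ on $S$ and $1$ elsewhere. These means are positive, and their average is at most $A+\varepsilon$ for large $n$. Hoeffding's inequality, with a union bound over the signs of the $U_\ell$, gives
$$Q_S(\mathcal B)\le\zeta:=2^L\exp\Big(-\frac{n_0M\varepsilon^2}{2R^4}\Big).$$

Now fix $\omega$. Let $\pi(m,x_S)$ be the conditional probability of the message $m$ given the rows $x_S$, where $S$ is the set named in $m$. The probability of a triple $(x,x',m)$ is at most $Q_S(x,x')/\pi(m,x_S)$. Moreover, each message occurs together with $\pi<\sqrt\zeta$ with probability at most $\sqrt\zeta$. Summing both bounds over the at most $e^{\beta n}$ messages gives
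$$\Pr(\mathcal B)\le2e^{\beta n}\sqrt\zeta,$$
which tends to zero by the choice of $M$.

By the AM–GM inequality, $\mathbb E\prod_\ell U_\ell\le(A+2\varepsilon)^L+R^{2L}\Pr(\mathcal B)$. Insert this and (9) into (10), and let $n\to\infty$ and then $\delta\to0$. We obtain
$$\lim_{\delta\to0}\mathcal V_d(r,\delta)\ge\Gamma^L-1,$$
which is $e^{\Omega(d)}$. ∎

### E.2 Upper bound

We use two published facts.

- For any $n$ points in $\mathbb R^d$ and $\varepsilon\in(0,\frac12)$, there is a multiset of $h=O(d\varepsilon^{-2}\log(1/\varepsilon))$ of them that estimates the fraction in every open or closed halfspace to within $\varepsilon$ [21].
- A polytope in $\mathbb R^D$ defined by $k$ inequalities is covered by at most $k^D$ simplices, each spanned by at most $D+1$ of its vertices [20, Proposition 2.7].

**Containers.** Put $\varepsilon=p/(12(d+2))$, and let $\mathcal R$ be such a multiset for the keys. For each $B\subset\mathcal R$ that is cut off by an open halfspace and has $|B|<2\varepsilon h$, consider the polytope
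$$\big\{(\mathbf q',t')\in[-1,1]^{d+1}:\ \mathbf q'\cdot\mathbf k\le t'\text{ for all }\mathbf k\in\mathcal R\setminus B\big\}.$$
By Sauer's lemma there are at most $(h+1)^{d+1}$ such sets $B$. Cover each polytope by simplices. This gives an ordered list, determined by $\mathcal R$, of
$$H\le(h+2d+2)^{2d+2}\le(2d/p)^{Cd}$$
simplices. For a simplex $\Delta$ in the list, let $C_\Delta$ be the set of entries with $\mathbf q'\cdot\mathbf k_i>t'$ for some vertex $(\mathbf q',t')$ of $\Delta$. Each vertex accounts for less than a $2\varepsilon$ fraction of $\mathcal R$, and hence for at most $3\varepsilon n$ entries. So $|C_\Delta|\le pn/4$.

For a query $\mathbf q$, let $t$ be the $\lceil2\varepsilon h\rceil$-th largest logit in $\mathcal R$. A positive multiple of $(\mathbf q,t)$ lies in one of the polytopes. Fix the scaling by a rule, and let $\Delta(\mathbf q)$ be the first listed simplex containing the scaled point.

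By convexity, every entry with logit greater than $t$ belongs to $C_{\Delta(\mathbf q)}$. At least $\varepsilon n$ entries have logit at least $t$. Therefore
$$a_i\le\frac1{\varepsilon n}\qquad\text{for all }i\notin C_{\Delta(\mathbf q)}. \tag{11}$$

**The scheme.** Use the seed to choose $\Delta$ uniformly from the list. Keep $\mathcal R\cup C_\Delta$, and keep every other entry independently with probability $p/2$. Store the indices of $\mathcal R$, which take at most $bn$ bits for large $n$. If the budget is exceeded, keep nothing and return zero. This happens with vanishing probability, so it changes the bias by $o(1)$ and does not increase the second moment.

The correction can compute $\Delta(\mathbf q)$ and the inclusion probability $p_i\in\{1,p/2\}$ of each kept entry. If $\Delta\ne\Delta(\mathbf q)$, it returns zero. Otherwise it returns $H\tilde o$, where
$$\tilde o=\frac{\sum_{i\in S}w_iv_i/p_i}{\sum_{i\in S}w_i/p_i}.$$
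Since $|\tilde o|\le1/2$, the second moment of the output is at most $H/4$.

To bound the bias, condition on $\Delta=\Delta(\mathbf q)$, and put $\eta_i=1-\xi_i/p_i$ as before. The definition of $\tilde o$ rearranges to
$$\tilde o-o=\tilde o\sum_ia_i\eta_i-\sum_ia_iv_i\eta_i .$$
By (11), both sums have mean zero and variance at most $2/(p\varepsilon n)$. Hence $\mathbb E|\tilde o-o|=O\big((p\varepsilon n)^{-1/2}\big)$. The conditioning event has probability $1/H$, so the bias of the scheme tends to zero uniformly over caches and queries. Thus $\mathcal V_d(r,\delta)\le(2d/p)^{Cd}$ for every $\delta>0$. ∎

## F Limitations

The guarantees concern one attention head and a query chosen independently of the eviction seed. They do not imply that a deep network, or a generated sequence, is unbiased. We report no experiments.

Exact unbiasedness uses independent sampling, under which the number of kept entries fluctuates by $O(\sqrt n)$. Under the strict budget we prove that the bias vanishes as $n$ grows. The algorithm's single race adds variance, and the sharp constant in Theorem 4(a) is for the average over races.

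The lower bounds are worst-case statements, and they use logits whose range grows with $n$. Some growth is necessary, since with bounded logits uniform sampling already has vanishing error. They do not cover methods such as quantization, which retain a constant fraction of the bits of every entry. Two gaps remain: the logarithmic factors in Theorem 4(c), and the factor $\log d$ in the exponent of Theorem 5.
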